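# The Worst-case Convergence Rate of ADMM on Multi-affine Quadratic Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly the last iterate of the alternating direction method of multipliers (ADMM) can converge on a problem with quadratic costs, $n$ variables, $m$ multi-affine quadratic equality constraints and polyhedral constraints on the blocks. The worst-case error after $k$ iterations decays like $k^{-1/(D-2)}$, where $(n/17m)^m\le D\le(6n/m)^m$ if $m\le n/22$, and $D=2^{\Theta(n)}$ for larger $m$. For even $m$, the slow rate occurs at a strict local minimum, from an open set of initial points. The upper bound comes from a Łojasiewicz inequality that allows non-isolated critical points. The lower bound comes from two determinantal representations of one plane curve. The same tools give the worst-case error bound exponent of $m$ quadratic inequalities: it is $\Theta(n^{1-m})$ for every fixed odd $m\ge3$. For centroidal locomotion, $D$ is exponential in the planning horizon.

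## 1 Introduction

Products of decision variables are a common source of non-convexity. They appear in factorization models, in neural network training, and in the angular momentum balance of a legged robot. When each constraint is affine in each block of variables, ADMM is attractive because its subproblems are convex.

Gao, Goldfarb and Curtis (2020) proved that ADMM converges on a class of such problems. Chao, Ciebielski, Etesami and Khadiv (2026) asked at what rate. They proved that the augmented Lagrangian gap is $o(1/k)$, and that it decays geometrically when the quadratic part of the constraints is small. Their general bound has the form $k^{-D/(D-2)}$, with an unspecified $D$ coming from a Łojasiewicz inequality. The value of $D$ matters, because reaching distance $\varepsilon$ from the limit can take $\varepsilon^{-(D-2)}$ iterations.

> *How large can $D$ be, given the number of variables and the number of non-linear constraints?*

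Existing estimates leave a wide gap. For quadratic costs, the inequality of D'Acunto and Kurdyka (2005) gives $D\le4\cdot9^{n-1}$. The general bounds of Li, Mordukhovich and Pham (2015) and Basu and Mohammad-Nezhad (2024) are also exponential in $n$. Repeated squaring, as in Kollár (1999), produces only $2^{m+1}$ from $m$ quadratics. The algorithms of Barvinok (1993) and Grigoriev and Pasechnik (2005) suggest a bound polynomial in $n$ for fixed $m$.

| Reference | Guarantee | Matching ADMM runs |
|---|---|---|
| Gao, Goldfarb and Curtis (2020) | convergence | no |
| Chao et al. (2026) | $D<\infty$ | no |
| The above with D'Acunto and Kurdyka (2005) | $D\le4\cdot9^{n-1}$ | no |
| This paper | $D\le1+\min\{3^n,\,2^m\binom{n+m}{m}\}$ | yes, up to a factor $2^{O(m)}$ |

Several results suggest that $n$ might play no role. One quadratic constraint over a polyhedron has error bound exponent $1/2$ (Luo and Sturm, 2000), and $m$ convex quadratic inequalities have exponent at least $2^{-m}$ (Wang and Pang, 1994). Exponents are also dimension-free on the sphere (Gao, Liu, Chen and Yuan, 2016) and for the trust-region subproblem (Jiang and Li, 2022). The preprint arXiv:2612.36926 treats a general quadric. It is natural to guess that $2^{-m}$ survives without convexity, and we recall this being conjectured by Luo and Sturm.

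> *Does a fixed number of quadratic constraints force an exponent that is independent of the dimension?*

We answer both questions. The worst-case $D$ equals $(n/m)^m$ up to a factor $2^{O(m)}$, which is the size of the algebraic degree of the problem (Nie and Ranestad, 2009). Dimension independence fails already for three inequalities, whose worst-case error bound exponent is $\Theta(n^{-2})$.

## 2 Problem Setting

**Notations:** Norms are Euclidean unless stated otherwise. We write $a\asymp b$ if $a/b$ stays between two positive constants. Constants in convergence statements may depend on the instance, the penalty and the initial point. *Quadratic* means of degree at most two. We put
$$N(n,m)=2^m\binom{n+m}{m}.$$

**Definitions and assumptions:** An *instance of size $(n,m)$* is a problem
$$\min_{x,z}\ f(x)+\phi(z)\quad\text{s.t.}\quad A(x)+Qz=0,\qquad x\in X=X_1\times\dots\times X_b\subseteq\mathbb R^n.\tag{1}$$
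The map $A:\mathbb R^n\to\mathbb R^m$ is quadratic, and it is affine in each block $x_i$. The dimension of $z$ is arbitrary.

**Assumption 2.1.** The functions $f$ and $\phi$ are quadratic. The matrix $\nabla^2\phi$ and the diagonal blocks of $\nabla^2f$ are positive definite. Each $X_i$ is a nonempty polyhedron, and $Q$ has full row rank.

This assumption is in force throughout. An instance is *strongly convex* if moreover $\nabla^2f\succ0$. The strongly convex instances are those of Chao et al. with quadratic costs and polyhedral sets.

Eliminating $z$ gives the *reduced objective*
$$\Psi(x)=f(x)+\psi(A(x)),\qquad\psi(a)=\min\{\phi(z):a+Qz=0\}.$$
The function $\psi$ is quadratic, with Hessian $W=(Q(\nabla^2\phi)^{-1}Q^T)^{-1}$.

**Algorithm:** For $p=(x,z,w)$ let
$$L(p)=f(x)+\phi(z)+\langle w,A(x)+Qz\rangle+\tfrac\rho2\|A(x)+Qz\|^2.$$
One iteration of ADMM minimizes $L$ over $x_1\in X_1,\dots,x_b\in X_b$ and $z$ in turn, and then adds $\rho(A(x)+Qz)$ to $w$. We allow any $\rho\ge2\|W\|$, which covers the penalties of Chao et al. A sequence $(p^k)$ produced in this way is a *run*.

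**Definition 2.2.** A run converging to $p^\star$ has *order at most* $D>2$ if
$$\|p^k-p^\star\|=O\big(k^{-1/(D-2)}\big),\qquad L(p^k)-L(p^\star)=O\big(k^{-D/(D-2)}\big).$$
It has *order exactly* $D$ if both estimates hold with $\asymp$.

These are the rates of gradient descent on $t^D$. The next example shows how a few quadratics can conceal a high power.

**Example 2.3.** Let $J$ be the $d\times d$ Jordan block with eigenvalue $1$, and consider
$$\|u\|^2\le1,\qquad s\le\langle u,Ju\rangle,\qquad\|Ju\|^2\le s^2.$$
Near $(u,s)=(e_1,1)$ these inequalities force equality in Cauchy–Schwarz. So $u$ is a unit eigenvector, and this solution is isolated. Now take the unit vector $u$ proportional to $(1,t,\dots,t^{d-1})$, and $s=\langle u,Ju\rangle$. This point is at distance $\asymp t$ from the solution and violates the system by at most $t^{2d}$. For $d\ge5$ this rules out the exponent $2^{-3}$.

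## 3 Theoretical Results

We begin with the guarantee. It does not depend on the size of the non-linear terms or on the number of linear inequalities.

**Theorem 3.1.** *On an instance of size $(n,m)$, every bounded run converges to a stationary point and has order at most*
$$1+\min\{3^n,\,N(n,m)\}.$$
*On a strongly convex instance every run is bounded. For almost every choice of the linear term of $f$, every bounded run converges geometrically.*

The last statement is a standard use of Sard's theorem, in the spirit of Drusvyatskiy, Ioffe and Lewis (2016). Our main result is that the worst-case bound is attained, up to a factor $2^{O(m)}$.

**Theorem 3.2.** *Let $m\ge1$ and $d=\lfloor n/(11m)\rfloor\ge2$.*

1. *There are $D\ge2d^m$ and a two-block instance of size $(n,m)$, with $X=\mathbb R^n$, $Q=I$ and $\phi=\frac12\|z\|^2$, that has a run of order exactly $D$ for every $\rho\ge2$.*
2. *If $m$ is even, the instance can be chosen so that, for each such $\rho$, all runs from a nonempty open set have order exactly $D$ and converge to a strict local minimizer of (1).*
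3. *Both statements hold for strongly convex instances of size $(n,m+1)$. The minimizer in part 2 is then global.*

Let $D^\star(n,m)$ be the infimum of all $D$ such that every bounded run on every instance of size $(n,m)$ has order at most $D$.

**Corollary 3.3.** *If $n\ge22m$, then*
$$\Big(\frac n{17m}\Big)^m\le D^\star(n,m)\le\Big(\frac{6n}m\Big)^m.$$
*If $22\le n<22m$, then $D^\star(n,m)=2^{\Theta(n)}$.*

By part 3 of Theorem 3.2, the $o(1/k)$ bound of Chao et al. cannot be replaced by $O(k^{-1-\epsilon})$ for any fixed $\epsilon>0$. This holds with two constraints. With three, it holds at a global minimizer and from an open set of initial points.

Theorem 3.1 rests on the following inequality for arbitrary polynomials.

**Theorem 3.4.** *Let $F$ be a polynomial on $\mathbb C^n$. Suppose that for every complex quadratic $g$, the polynomial $F+g$ has at most $N$ isolated critical points. Then for every bounded set $K$ and every value $c$ there are $C,\delta>0$ such that*
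$$|F(x)-c|^{N/(N+1)}\le C\|\nabla F(x)\|\qquad\text{for all }x\in K\text{ with }|F(x)-c|\le\delta.$$

For degree $d\ge2$, Bézout's theorem gives the exponent $1-1/((d-1)^n+1)$. Gwoździewicz (1999) obtained this value at isolated real zeros. To our knowledge, the best previous bound in general had $d(3d-3)^{n-1}$ in place of $(d-1)^n+1$ (D'Acunto and Kurdyka, 2005). The proof compares vanishing orders along divisors, as in Teissier (1977) and Ein and Lazarsfeld (1999). We bound these orders by counting critical points of perturbations, which lets the bound reflect the structure of $F$.

Our last theorem concerns quadratic systems and involves no algorithm.

**Theorem 3.5.** *Let $P\subseteq\mathbb R^n$ be a polyhedron and let $q_1,\dots,q_m$ be quadratic. Put $v=\max\{0,q_1,\dots,q_m\}$, and suppose that $S=\{x\in P:v(x)=0\}$ is nonempty. On bounded subsets of $P$,*
$$\operatorname{dist}(x,S)\le C\,v(x)^{1/D}\qquad\text{with }D=N(n,m-1)+1.$$
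*If $m\ge3$ is odd and $d=\lfloor n/(11m)\rfloor\ge2$, there is a system with $P=\mathbb R^n$ for which such a bound fails for every $D<2d^{m-1}$.*

For $m=1$ this recovers the exponent $1/2$ of Luo and Sturm. For every fixed odd $m\ge3$, the two bounds agree up to a constant factor.

## 4 Application in Robotics

Consider the centroidal model used by Chao et al., with unit mass, horizon $H$ and $\nu$ point contacts. The variable $x$ collects the contact forces $\mathbf f_i^j$, with one block for each time $0\le i<H$. Each force lies in a polyhedral friction cone. The center of mass $\mathbf c_i$ and the angular momentum increments $z_i$ satisfy
$$\mathbf c_{i+2}-2\mathbf c_{i+1}+\mathbf c_i=\Delta t^2\Big(\mathbf g+\sum_j\mathbf f_i^j\Big),\qquad z_i=a_i(x):=\Delta t\sum_j(\mathbf r_i^j-\mathbf c_i)\times\mathbf f_i^j.\tag{2}$$
The contact points $\mathbf r_i^j$ and the initial values $\mathbf c_0,\mathbf c_1$ are given. With strongly convex quadratic costs $f(x)+\phi(z)$, this is an instance of size $(3\nu H,3H)$.

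**Corollary 4.1.** *Every run on this problem has order at most $(6(\nu+1))^{3H}$. Conversely, let $H\ge4$ and $\Delta t>0$. There are strongly convex quadratic costs for a robot standing on two feet such that all runs from a nonempty open set converge to a global minimizer with order exactly $2^{\lfloor H/4\rfloor+1}$.*

These costs couple time steps and depend on $\Delta t$. The corollary is therefore compatible with the linear rate that Chao et al. obtain when $\Delta t$ is small relative to the cost parameters.

## 5 Conclusion

The worst-case rate of ADMM on (1) is governed by the algebraic degree of the problem, up to a factor $2^{O(m)}$. The same holds for error bounds of an odd number of quadratic inequalities.

Our bounds leave a gap of one power of $n/m$ for the strongly convex subclass, for convergence to minimizers when $m$ is odd, and for error bounds when $m$ is even. We do not know whether the dependence on parity is real.

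# Appendix

## A Technical Definitions and Lemmas

**Lemma A.1** (Attouch, Bolte and Svaiter, 2013; Frankel, Garrigos and Peypouquet, 2015). *Let $G$ be a $C^1$ function plus the indicator of a closed convex set. Let $(p^k)$ be a bounded sequence in its domain such that, for some $c,C>0$,*
$$G(p^k)-G(p^{k+1})\ge c\|p^{k+1}-p^k\|^2,\qquad\operatorname{dist}(0,\partial G(p^{k+1}))\le C\|p^{k+1}-p^k\|.$$
*Then every cluster point is stationary. If $|G-G(p^\star)|^\theta\le C'\operatorname{dist}(0,\partial G)$ near a cluster point $p^\star$, then $p^k\to p^\star$. For $\theta=1/2$ the convergence is geometric. For $\theta=1-1/D$ with $D>2$, the estimates of Definition 2.2 hold for $G$.*

**Lemma A.2.** *Let $\Lambda(x,w)=q_0(x)+\langle w,q(x)\rangle+g(x,w)$ on $\mathbb C^n\times\mathbb C^m$, with $q_0,q,g$ quadratic and the pairing bilinear. Then $\Lambda$ has at most $N(n,m)$ isolated critical points.*

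*Proof.* The critical equations consist of $n$ equations of bidegree at most $(1,1)$ and $m$ of bidegree at most $(2,1)$. The multihomogeneous Bézout theorem (Morgan and Sommese, 1987) bounds the number of isolated solutions by the coefficient of $a^nb^m$ in $(a+b)^n(2a+b)^m$. This coefficient is at most $2^m\binom{n+m}m$. ∎

**Theorem A.3** (Helton and Vinnikov, 2007). *Let $h\in\mathbb R[w_1,w_2]$ have degree $s$ and satisfy $h(0)=1$. Suppose that $\lambda\mapsto h(\lambda w)$ has only real zeros for each $w\in\mathbb R^2$. Then $h(w)=\det(I+w_1M_1+w_2M_2)$ for some real symmetric $s\times s$ matrices $M_1,M_2$.*

**Definition A.4.** Let $D\ge4$ be even. A real analytic function $F$ is *$D$-flat* at $p^\star$ if $\nabla^2F(p^\star)$ has a one-dimensional kernel and there is an analytic curve $p(t)$, with $p(0)=p^\star$ and $p'(0)\ne0$, such that
$$\nabla F(p(t))=O(t^{D-1}),\qquad F(p(t))-F(p^\star)=ct^D+O(t^{D+1}),\quad c>0.$$

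This property is invariant under analytic changes of coordinates.

**Lemma A.5.**

*(a) Suppose that $\nabla^2_{vv}F$ is invertible at a critical point of $F(u,v)$, and let $v(u)$ be the local solution of $\nabla_vF=0$. Then $F$ is $D$-flat if and only if $\tilde F(u)=F(u,v(u))$ is.*

*(b) If $F-F(0)\asymp\|r\|^2+t^D$ in local coordinates $(t,r)$, with $D\ge4$ even, then $F$ is $D$-flat at $0$.*

*Proof.* (a) By the Morse lemma with parameters, we may assume that $F$ is $\tilde F(u)$ plus a nondegenerate quadratic form in $v$. A curve for $\tilde F$ then serves for $F$. Conversely, a curve for $F$ has $v(t)=O(t^{D-1})$, so its $u$-component serves for $\tilde F$.

(b) Here $\nabla^2_{rr}F\succ0$, and the local minimum over $r$ is an analytic function of $t$ comparable to $t^D$. Apply (a). ∎

The same splitting shows that a $D$-flat local minimizer is strict.

## B Proofs of Theorems in Section 3

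### Proof of Theorem 3.1

We verify descent, then bound the Łojasiewicz exponent using Theorem 3.4, which is proved independently below.

**i) Descent and boundedness.** The $z$- and $w$-updates put $p^k$, for $k\ge1$, in the affine space
$$\mathcal M=\{p:\nabla\phi(z)+Q^Tw=0\}.$$
On $\mathcal M$ we have $\phi(z)=\psi(-Qz)$ and $w=\nabla\psi(-Qz)$. Expanding $\psi$ at $-Qz$, with $r=A(x)+Qz$, gives
$$L(p)=\Psi(x)+\tfrac12r^T(\rho I-W)r\qquad(p\in\mathcal M).\tag{3}$$

Consider an iteration $p\mapsto p^+$ with $p\in\mathcal M$ and $x\in X$. Since $A$ is affine in each block, $L$ is uniformly strongly convex in each block. So the $x$-updates lower $L$ by at least $c\|\Delta x\|^2$. The $z$-update lowers it by at least $c\|\Delta z\|^2+\frac\rho2\|Q\Delta z\|^2$. Since $\Delta w=-WQ\Delta z$, the dual update raises it by $\|\Delta w\|^2/\rho\le\frac\rho4\|Q\Delta z\|^2$. Hence
$$L(p)-L(p^+)\ge c\|p^+-p\|^2.\tag{4}$$

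Let $G$ be $L$ plus the indicator of $X$. The optimality condition of each primal block holds at a point within $\|p^+-p\|$ of $p^+$, and $\nabla_wL(p^+)=\Delta w/\rho$. Thus $\operatorname{dist}(0,\partial G(p^+))\le C\|p^+-p\|$ on bounded sets.

If $f$ is strongly convex, then $\Psi$ is coercive, and (3) and (4) bound $x^k$ and $r^k$. This bounds $Qz^k$, and then the equations of $\mathcal M$ bound $w^k$ and $z^k$.

**ii) The exponent.** The function $L$ is quadratic in $(z,w)$, with a constant invertible Hessian. Let $\zeta$ be the deviation of $(z,w)$ from its stationary point, which is a polynomial function of $x$. In the coordinates $(x,\zeta)$,
$$L=\Psi(x)+\mathfrak q(\zeta),\qquad\mathfrak q\text{ a nondegenerate quadratic form.}\tag{5}$$

Let $p^\star$ be a cluster point of a bounded run. It is stationary, so $\zeta^\star=0$. Put $N=\min\{3^n,N(n,m)\}$ and $\theta=N/(N+1)$. Let $E$ be the affine hull of a face of $X$ containing $x^\star$. We claim that near $x^\star$ in $E$,
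$$|\Psi-\Psi(x^\star)|^\theta\le C\|\nabla(\Psi|_E)\|.\tag{6}$$

If $N=3^n$, this follows from Theorem 3.4 and Bézout's theorem, since $\deg\Psi\le4$. Otherwise apply Theorem 3.4 and Lemma A.2 on $E\times\mathbb R^m$ to
$$\Lambda(x,w)=f(x)+\langle w,A(x)\rangle-\psi^*(w),$$
where $\psi^*$ is the convex conjugate. At $w=\nabla\psi(A(x))$, this function has value $\Psi(x)$ and gradient $(\nabla(\Psi|_E),0)$. This proves (6).

By (5) and $\theta\ge1/2$, the same inequality holds near $p^\star$ for $L$ restricted to $x\in E$. If $x\in X$ is close to $x^\star$, its minimal face contains $x^\star$. Normal vectors at $x$ are orthogonal to that face, so $\operatorname{dist}(0,\partial G)$ is at least the norm of the restricted gradient. There are finitely many faces, so Lemma A.1 applies with $D=N+1$.

**iii) Generic instances.** By Sard's theorem, for almost every linear term of $f$, all critical points of all the restrictions $\Psi|_E$ are nondegenerate. Then (6) holds with $\theta=1/2$. ∎

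### Proof of Theorem 3.2

We first show that flat points produce slow runs, and that functions $q_0+\frac12\|q\|^2$ can be converted into instances. We then construct very flat functions of this form.

**i) Flat points produce slow runs.**

**Lemma B.1.** *Suppose that $\Psi$ is $D$-flat at an interior point $x^\star$ of $X$. For each $\rho\ge2\|W\|$ there is a run with $x^k\to x^\star$ and order exactly $D$. If $x^\star$ is a local minimizer, this holds for all runs from a nonempty open set.*

*Proof.* By (5), $L$ is $D$-flat at the corresponding point $p^\star$, with a curve $p(t)$. Near $p^\star$ the constraints $X_i$ are inactive, and one iteration is an analytic map $T$ into $\mathcal M$.

Each substep equals a partial gradient of $L$, evaluated after the preceding substeps, times a matrix that is bounded together with its inverse. Induction over the substeps gives
$$\|T(p)-p\|\asymp\|\nabla L(p)\|.\tag{7}$$
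So the derivative $T'$ at $p^\star$ satisfies $\ker(T'-I)=\ker\nabla^2L(p^\star)=\mathbb Rp'(0)$.

*The spectrum of $T'$.* Let $\mathfrak h$ be the Hermitian form of $\nabla^2L(p^\star)$. Expanding (4) to second order gives
$$\mathfrak h(v)-\mathfrak h(T'v)\ge c\|T'v-v\|^2\tag{8}$$
on the complexified tangent space of $\mathcal M$. This space contains every generalized eigenvector with nonzero eigenvalue.

By (8), the only eigenvalue on the unit circle is $1$. It is algebraically simple: if $T'v=v+p'(0)$, the left side of (8) vanishes and the right side does not. If $x^\star$ is a local minimizer, (3) gives $\mathfrak h\ge0$ on this space, and (8) also excludes eigenvalues outside the unit disc.

Let $Y$ be the invariant complement of $p'(0)$, and let $U=T'|_Y$. Then $U$ has no eigenvalue on the unit circle. In the case of a minimizer, choose a norm on $Y$ with $\|U\|<1$.

*The dynamics near the curve.* In the coordinates $p=p(t)+y$ with $y\in Y$, equation (7) yields
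$$(t^+,y^+)=(t,Uy)+O(|t|^{D-1})+O\big(\|y\|(|t|+\|y\|)\big).$$
For $t>0$ put $\eta=y/t^{D-1}$. There is a constant $C_0$ with the following property. For every $K$ there is $\delta>0$ such that, on the region $0<t\le2\delta$, $\|\eta\|\le K$,
$$|t^+-t|\le C_0t^{D-1}\le t/2,\qquad\|\eta^+-U\eta\|\le C_0.\tag{9}$$
After shrinking $\delta$, we also have on this region
$$L-L(p^\star)\asymp t^D,\qquad\|\nabla L\|\asymp t^{D-1}.\tag{10}$$
Indeed, the displacement $y$ changes $L$ by $O(t^{2D-2})$ and $\nabla L$ by $O(t^{D-1})$. It changes $\langle\nabla L,p'(t)\rangle$ only by $O(t^D)$, because $p'(0)$ is in the kernel of the Hessian.

Since $L$ decreases from $k=1$ on, (9) and (10) show that a run with $t_0>0$ small enough keeps $0<t_k<\delta$ for as long as $\|\eta_k\|\le K$.

*Runs that stay in the region.* If $\|U\|<1$, take $K>C_0/(1-\|U\|)$. Then (9) preserves $\|\eta\|<K$, and we obtain an open set of such runs.

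In general, for every sequence with $\|e_k\|\le C_0$, the recursion $\eta_{k+1}=U\eta_k+e_k$ has a solution bounded by $C_1C_0$, where $C_1$ depends only on $U$. It is obtained by summing the stable components over the past and the unstable components over the future. Take $K=C_1C_0$ and fix a small $t_0$.

Given any sequence with $\|\eta_k\|\le K$, define
$$t_{k+1}=\min\{\delta,t^+(t_k,\eta_k)\},\qquad e_k=\eta^+(t_k,\eta_k)-U\eta_k,$$
and map $(\eta_k)$ to the bounded solution just described. This is a continuous self-map of a convex set that is compact in the product topology. By the Schauder–Tychonoff theorem it has a fixed point. As observed above, the cutoff at $\delta$ is never reached, so the fixed point is a run.

*The rate.* For a run in the region, (9) gives $t_{k+1}^{2-D}\le t_k^{2-D}+C$. Hence $t_k\ge ck^{-1/(D-2)}$. By (4), (7) and (10), the gap $g_k=L(p^k)-L(p^\star)$ satisfies $g_{k+1}\le g_k-cg_k^{2-2/D}$. Hence $g_k=O(k^{-D/(D-2)})$. Since $g_k\asymp t_k^D$ and $\|p^k-p^\star\|\asymp t_k$, the order is exactly $D$. ∎

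**ii) Conversion into instances.**

**Lemma B.2.** *Let $q_0:\mathbb R^\ell\to\mathbb R$ and $q:\mathbb R^\ell\to\mathbb R^m$ be quadratic, and let $\Psi_0=q_0+\frac12\|q\|^2$ be $D$-flat at $0$. Then there are an instance of size $(2\ell,m)$ and a strongly convex instance of size $(2\ell+2,m+1)$ whose reduced objectives have a $D$-flat point. Both have two blocks, no polyhedral constraints, $Q=I$ and $\phi=\frac12\|z\|^2$. If $0$ is a local minimizer of $\Psi_0$, the flat point is a local minimizer of the first instance and a global minimizer of the second.*

*Proof.* Write $x_1=u+v$ and $x_2=u-v$, and set
$$A_j(x)=q_j(u)-\tfrac12v^T(\nabla^2q_j)v,\qquad f(x)=q_0(u)+M\|v\|^2.$$
The quadratic part of $A_j$ is $\frac12x_1^T(\nabla^2q_j)x_2$, so $A$ is bi-affine. The diagonal blocks of $\nabla^2f$ are positive definite for large $M$.

The reduced objective is even in $v$, equals $\Psi_0(u)$ at $v=0$, and satisfies
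$$\Psi(u,v)\ge\Psi_0(u)+(M-C\|q(u)\|)\|v\|^2.$$
For large $M$, flatness is preserved by Lemma A.5(a), and local minimality by this inequality. If $q_0$ is strongly convex, global minimality is preserved too: the bound $\Psi\ge q_0(u)$ handles all $u$ outside a fixed ball.

For the second instance we modify $\Psi_0$ before doubling. Add a variable $s$, put $\sigma=\|u\|^2+(s-\delta)^2-\delta^2$, and consider
$$\Psi_0+\tfrac12K^2\sigma^2=\Big(q_0+R\sigma-\frac{R^2}{2K^2}\Big)+\tfrac12\|q\|^2+\tfrac12\Big(K\sigma-\frac RK\Big)^2.$$
The first bracket is strongly convex for large $R$. The whole function is $D$-flat at $0$, because $(u,\sigma)$ are local coordinates there.

Suppose that $0$ minimizes $\Psi_0$ on $\|u\|\le2\delta$. Outside this ball, $\sigma\ge\frac34\|u\|^2$ and $\Psi_0\ge-C(1+\|u\|^2)$. So $0$ is a global minimizer for large $K$. ∎

**iii) A flat stationary point for every $m$.** Take variables $y_{j,i},\lambda_{j,i}$ for $1\le j\le m$ and $1\le i\le d$, and put $y_{j,0}=1$. Define
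$$q_j=-\sum_i\lambda_{j,i}y_{j,i-1},\qquad q_0=\sum_{j,i}\lambda_{j,i}y_{j,i}+\sum_{j<m}(y_{j+1,1}-y_{j,d})^2+y_{m,d}^2+\tfrac12\sum_jy_{j,1}^2.$$
Let $\Lambda=q_0+\langle w,q\rangle-\frac12\|w\|^2$. Eliminating $w$ gives $q_0+\frac12\|q\|^2$.

The Hessian of $\Lambda$ in $(y,\lambda)$ at the origin has the form $\begin{pmatrix}*&I\\I&0\end{pmatrix}$, so we may eliminate $(y,\lambda)$ instead. This gives $y_{j,i}=w_j^i$ and leaves
$$\sum_{j<m}r_j^2+w_m^{2d},\qquad r_j=w_{j+1}-w_j^d.$$
In the coordinates $(w_1,r)$ we have $w_m^d=w_1^{d^m}+O(\|r\|)$, so this function is comparable to $\|r\|^2+w_1^{2d^m}$. By Lemma A.5, $q_0+\frac12\|q\|^2$ is $2d^m$-flat at the origin. It has $2md$ variables.

**iv) A curve of minimizers with contact of order $d^2$.** The point just constructed is a saddle. For minimizers we need the following building block. Its construction was suggested by the work of Degtyarev, Itenberg and Kharlamov (2012), who use the signatures of a symmetric pencil to study intersections of three real quadrics.

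**Lemma B.3.** *For $d\ge2$ there is a function $\Phi=q_0+\frac12(q_1^2+q_2^2)$ of at most $8d+5$ variables, with $q_0,q_1,q_2$ quadratic, that has the following properties near some point $\bar x$.*

1. *$\Phi\asymp\operatorname{dist}(\cdot,\mathcal C)^2$ for a regular analytic curve $\mathcal C$ through $\bar x$.*
2. *One of the variables, $\xi$, vanishes at $\bar x$ and is a local coordinate on $\mathcal C$.*
3. *Some affine function $\pi$ vanishes along $\mathcal C$ at $\bar x$ to a finite order $\kappa\ge d^2$.*

*Proof.* We build two symmetric pencils in $w\in\mathbb R^2$ that are singular along the same curve, and whose vanishing eigenvalues cross zero in opposite directions. Identify $\mathbb R^2$ with $\mathbb C$, and let $\bar w=(-1,0)$.

*Step 1: an auxiliary function.* Let $\varrho=1/4$, and consider the Blaschke product $\mathcal B(u)=\big((u+\varrho)/(1+\varrho u)\big)^d$. The rational function $(1+\mathcal B)/(1-\mathcal B)$ has positive real part in the unit disc. On the unit circle it is purely imaginary, except at $d$ simple poles $u_i$. Its Herglotz representation is therefore
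$$\operatorname{Re}\frac{1+\mathcal B(u)}{1-\mathcal B(u)}=\sum_{i=1}^d\mu_i\frac{1-|u|^2}{|u_i-u|^2},\qquad\mu_i>0.$$
Define the affine functions
$$l_i(w)=\frac{1+\varrho^2-2\varrho\langle u_i,w\rangle}{\mu_i(1-\varrho^2)}.$$
They are positive for $\|w\|\le2$. Setting $u=\varrho w$ shows that $\sum_i1/l_i-1$, restricted to the unit circle, vanishes at $\bar w$ to order at least $d$. The order is finite, since otherwise the harmonic function above would be constant.

Put $R_i=4+i$ and $c=2+\sum_i(R_i-1)^{-1}$, and let
$$h(w)=\|w\|^2+\sum_{i=1}^d\frac1{R_i-\|w\|^2}+\sum_{i=1}^d\frac1{l_i(w)}-c.$$
On the unit circle, $h=\sum_i1/l_i-1$.

*Step 2: the first pencil.* Take scalar variables $x_0,\xi,\alpha_i,\sigma_i$ and vector variables $\zeta,\beta_i\in\mathbb R^2$, for $1\le i\le d$. Let $B(w)$ be the symmetric matrix, of size $s=4d+4$, of the quadratic form
$$\begin{aligned}
\mathfrak b_w={}&-(1+w_1)x_0^2-2w_2x_0\xi-(1-w_1)\xi^2\\
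&+\epsilon\Big[cx_0^2+\|\zeta\|^2-2x_0\langle w,\zeta\rangle+\sum_i\big(l_i(w)\sigma_i^2-2x_0\sigma_i\big)\\
&\qquad+\sum_i\big(R_i\alpha_i^2-2\alpha_i\langle w,\beta_i\rangle+\|\beta_i\|^2-2x_0\alpha_i\big)\Big].
\end{aligned}$$
It is affine in $w$. For $\|w\|\le2$ the form is positive definite in $(\zeta,\sigma,\alpha,\beta)$, and is minimized in these variables at
$$\zeta=x_0w,\qquad\sigma_i=\frac{x_0}{l_i(w)},\qquad\alpha_i=\frac{x_0}{R_i-\|w\|^2},\qquad\beta_i=\alpha_iw.\tag{11}$$
The Schur complement on $(x_0,\xi)$ is
$$S(w)=-\begin{pmatrix}1+w_1+\epsilon h(w)&w_2\\w_2&1-w_1\end{pmatrix}.$$
For small $\epsilon>0$ we have $S(0)\prec0$, and $\det S(w)<0$ whenever $\|w\|=2$. Thus $B(0)$ is invertible with two negative eigenvalues. For $\|w\|=2$, the matrix $B(w)$ is invertible with one negative eigenvalue.

*Step 3: the second pencil.* Fix $w$ with $\|w\|=2$, and write $B(\lambda w)=B_0+\lambda B_1$. At the angles $\varphi=0^\circ,45^\circ,135^\circ,180^\circ$, the matrix $\cos\varphi\,B_0+\sin\varphi\,B_1$ is a positive multiple of $B(0)$, $B(w)$, $-B(-w)$, $-B(0)$. Its numbers of negative eigenvalues are therefore
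$$2,\qquad1,\qquad s-1,\qquad s-2.$$
At a zero of the determinant, this number changes by at most the multiplicity of the zero. So there are at least $1+(s-2)+1=s$ zeros in this half-turn, counted with multiplicity. Hence the binary form $\det(\lambda_0B_0+\lambda_1B_1)$, of degree $s$, splits over $\mathbb R$.

Theorem A.3 now gives a real symmetric pencil $G(w)$ of size at most $s$ with
$$G(0)=I,\qquad\det G(w)=\det B(w)/\det B(0).$$

For $w_1<1$ define
$$\gamma(w)=-\frac{\det S(w)}{1-w_1}=\frac{\|w\|^2-1}{1-w_1}-\epsilon h(w).$$
For $\|w\|\le2$ and $w_1<1$, the determinant of $G$ is $-\gamma$ times a positive analytic function. For small $\epsilon$, the function $\gamma(\lambda\bar w)=\lambda-1-\epsilon h(\lambda\bar w)$ has positive derivative on $[0,1]$, and it vanishes at $\lambda=1$.

It follows that $G(\bar w)$ is positive semidefinite with a one-dimensional kernel. Near $\bar w$, the smallest eigenvalue of $G(w)$ is $-\chi(w)\gamma(w)$, with $\chi$ positive and analytic. Also, $(w_2,\gamma)$ are local coordinates at $\bar w$.

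*Step 4: combining the pencils.* Set $x_0=1$ and $\zeta=w$ in $\mathfrak b_w$, and add $y^TG(w)y$ for a new vector $y$. The variables $x=(\xi,\sigma,\alpha,\beta,y)$ number at most $8d+5$. The result has the form
$$\Lambda(x,w)=q_0(x)+\langle w,\hat q(x)\rangle-\epsilon\|w\|^2=\Phi(x)-\epsilon\Big\|w-\frac{\hat q(x)}{2\epsilon}\Big\|^2,\tag{12}$$
where $q_0$ and $\hat q$ are quadratic and $\Phi=q_0+\|\hat q\|^2/(4\epsilon)$. After rescaling $\hat q$, this is the required form of $\Phi$.

Write $y$ in an analytic orthonormal frame whose first vector is the lowest eigenvector of $G(w)$. Let $\eta$ be its first coordinate. Completing squares gives, for $w$ near $\bar w$,
$$\Lambda=\gamma(w)\big(1-\chi(w)\eta^2\big)-(1-w_1)\tilde\xi^{\,2}+\mathfrak p_w(o),\qquad\tilde\xi=\xi+\frac{w_2}{1-w_1}.\tag{13}$$
Here $\mathfrak p_w$ is a positive definite form. The vector $o$ collects the other coordinates of $y$ and the deviations of $\sigma,\alpha,\beta$ from (11).

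Put $\mu=1-\chi\eta^2$. Near the point where $w=\bar w$, $\eta=\chi(\bar w)^{-1/2}$, $\tilde\xi=0$ and $o=0$, the functions $(w_2,\gamma,\mu,\tilde\xi,o)$ are coordinates. By (13), the $w_2$-axis consists of critical points of $\Lambda$ with value zero. Along it, the Hessian has a one-dimensional kernel and exactly two negative eigenvalues, one from $\gamma\mu$ and one from $\tilde\xi$.

The last term of (12) already accounts for two negative eigenvalues. Therefore the axis projects to a regular curve $\mathcal C$ of critical points of $\Phi$, along which $\Phi=0$ and $\nabla^2\Phi$ is positive semidefinite with a one-dimensional kernel. This proves property 1. On $\mathcal C$ we have $\xi=-w_2/(1-w_1)$, which proves property 2.

*Step 5: the order of contact.* Put $E=\|w\|^2-1$. On the curve $\gamma=0$ we have $E=\epsilon(1-w_1)h(w)$. Moreover $h(w)=h(w/\|w\|)+O(|E|)$, with a constant independent of $\epsilon$. For small $\epsilon$, it follows that $|E|\asymp|h(w/\|w\|)|$ on this curve. The polar angle is a local coordinate on the curve, so by Step 1 the function $E$ vanishes there to a finite order at least $d$.

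Expand in partial fractions:
$$\frac{(u-1)^d}{\prod_i(R_i-u)}=c_0+\sum_i\frac{c_i}{R_i-u}.$$
Let $\pi(x)=c_0+\sum_ic_i\alpha_i$. By (11), we have $\pi=E^d/\prod_i(R_i-\|w\|^2)$ on $\mathcal C$. This proves property 3. ∎

**v) Chaining the blocks.** Let $m=2J$. On $J$ copies of the variables of Lemma B.3, define
$$\Psi_0=\sum_{j=1}^J\Phi(x^j)+\sum_{j<J}\big(\xi^{j+1}-\pi(x^j)\big)^2+\pi(x^J)^2.\tag{14}$$
This has the form $q_0+\frac12\|q\|^2$, where $q$ has $m$ components.

In copy $j$ use coordinates $(\xi^j,r_j)$ in which $\mathcal C=\{r_j=0\}$. Then $\pi(x^j)=\omega(\xi^j)+O(\|r_j\|)$, where $\omega$ vanishes to order $\kappa$. Put $e_j=\xi^{j+1}-\omega(\xi^j)$. Up to $O(\|e\|)$, the value $\omega(\xi^J)$ equals the $J$-fold iterate of $\omega$ at $\xi^1$. Hence
$$\Psi_0\asymp\|r\|^2+\|e\|^2+(\xi^1)^{2\kappa^J}.$$
By Lemma A.5(b), $\Psi_0$ has a $D$-flat strict local minimizer, of value zero, with $D=2\kappa^J\ge2d^m$.

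Finally, apply Lemmas B.2 and B.1 to the function in iii) and, after a translation, to (14). At most $m(8d+5)+2$ variables are needed for (14), and at most $4md+2$ for iii). Both counts are at most $11md\le n$. Any remaining variables are included by adding their squares to $f$. This proves all three parts. ∎

### Proof of Corollary 3.3

If $n\ge22m$, then $\lfloor n/(11m)\rfloor\ge n/(17m)$ and
$$1+N(n,m)\le1+\big(2e(1+n/m)\big)^m\le(6n/m)^m.$$
If $22\le n<22m$, apply Theorem 3.2 with $\lfloor n/22\rfloor$ constraints and add trivial constraints $z_j=0$. Together with Theorem 3.1, this gives $2^{\lfloor n/22\rfloor}\le D^\star\le3^n+1$. ∎

### Proof of Theorem 3.4

The claim is trivial for constant $F$, so assume that $F$ is not constant. Let $V$ be the Zariski closure of
$$V^\circ=\{(x,\xi,\epsilon)\in\mathbb C^n\times\mathbb C^n\times\mathbb C:\ \epsilon\ne0,\ \nabla F(x)=\epsilon\xi\}.$$
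Since $V^\circ\cong\mathbb C^n\times\mathbb C^*$, the variety $V$ is irreducible of dimension $n+1$. Its normalization $\tilde V\to V$ is finite, and is an isomorphism over $V^\circ$.

Let $E$ be an irreducible component of $\{\epsilon=0\}\subset\tilde V$. It has dimension $n$. Normal varieties are smooth in codimension one. So near a general point of $E$ there are coordinates $(\tau,y)\in\mathbb C\times\mathbb C^n$ with $\epsilon=\tau^\lambda$, for an integer $\lambda\ge1$.

**i) The bound $\lambda\le N$.** The map $(x,\xi):E\to\mathbb C^{2n}$ is finite, so it is an immersion at a general point. For fixed $\tau\ne0$, the map $y\mapsto(x,\xi)$ takes values in the graph of $\nabla F/\epsilon$. It therefore pulls the form $\sum_id\xi_i\wedge dx_i$ back to zero. By continuity the same holds at $\tau=0$. Thus the image of the tangent space of $E$ is a Lagrangian subspace.

This subspace is transverse to the graph $\{\xi=Mx\}$ of some symmetric matrix $M$. Indeed, being such a graph and being transverse to a given Lagrangian are both nonempty Zariski-open conditions on the Lagrangian Grassmannian, which is irreducible. Consequently $(\tau,u)$, with $u=\xi-Mx$, are local coordinates on $\tilde V$.

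Fix $u$ in this chart and a small $\epsilon\ne0$. The $\lambda$ roots of $\tau^\lambda=\epsilon$ give $\lambda$ distinct points of $V^\circ$, and hence $\lambda$ distinct values of $x$. Each is an isolated solution of
$$\nabla F(x)=\epsilon(Mx+u).$$
These are isolated critical points of $F-\epsilon(\frac12x^TMx+u^Tx)$. Therefore $\lambda\le N$.

**ii) The order of $F$ along $E$.** In the chart, $dF=\tau^\lambda\sum_i\xi_i\,dx_i$. So $F$ has a constant value $c_E$ on $E$. Integrating in $\tau$ shows that $F-c_E$ vanishes along $E$ to order at least $\lambda+1$.

**iii) The inequality.** Let $P$ be the monic polynomial with a simple root at each of the finitely many distinct values $c_E$, and no other roots. Along each $E$, the rational function $P(F)^N/\epsilon^{N+1}$ has order at least
$$N(\lambda+1)-(N+1)\lambda=N-\lambda\ge0.$$
It has no poles in codimension one, so it is regular on the normal variety $\tilde V$. Finite maps are proper, so it is bounded over bounded subsets of $V$.

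For $x\in K$ with $\nabla F(x)\ne0$, take $\epsilon=\|\nabla F(x)\|$, so that $\|\xi\|=1$. We obtain
$$|P(F(x))|^N\le C\|\nabla F(x)\|^{N+1}.$$
We may take $K$ to be an open ball, and then the inequality extends to critical points by continuity. Since $P$ has simple roots, $|F-c|\le C|P(F)|$ whenever $F$ is close enough to $c$. ∎

### Proof of Theorem 3.5

**i) The upper bound.** We treat the weights of the active constraints as variables, following Li, Mordukhovich and Pham (2015).

Let $x$ range over a bounded subset of $P$, with $s=\operatorname{dist}(x,S)>0$. It suffices to consider small values of $v(x)$. Put $k=2v(x)^{1/D}/s$, and let $y$ minimize
$$v(y)^{1/D}+k\|y-x\|$$
over $P$. Comparison with $x$ gives $\|y-x\|\le s/2$ and $0<v(y)\le v(x)$.

Let $I=\{j:q_j(y)=v(y)\}$, and let $E$ be the affine hull of the minimal face of $P$ containing $y$. First-order optimality gives convex weights $(\lambda_j)_{j\in I}$ such that
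$$\frac1Dv(y)^{1/D-1}\Big\|\sum_{j\in I}\lambda_j\nabla(q_j|_E)(y)\Big\|\le k.\tag{15}$$

Consider $\Lambda=\sum_{j\in I}\lambda_jq_j$ on $E\times\{\sum_{j\in I}\lambda_j=1\}$. It has at most $m-1$ free weights. At $(y,\lambda)$ its value is $v(y)$, and its gradient in the weights is zero. Theorem 3.4 with $c=0$, together with Lemma A.2, therefore bounds the left side of (15) below by a positive constant. There are finitely many pairs $(E,I)$, so this constant is uniform. Hence $s\le Cv(x)^{1/D}$.

**ii) The lower bound.** Take $\Psi_0=q_0+\frac12\|q\|^2$ from (14), with $2J=m-1$. Let $\bar x$ be its flat minimizer, of order $D_0\ge2d^{m-1}$. In the variables $(x,s)$, consider the $m$ inequalities
$$q_j(x)\le s_j\quad(1\le j<m),\qquad q_0(x)+\tfrac12\|s\|^2+K\sum_j\big(s_j-q_j(x)\big)\le0,$$
where $K>\|q(\bar x)\|+1$. They use at most $J(8d+7)\le n$ variables. Unused variables do not affect distances to the solution set.

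Near $(\bar x,q(\bar x))$, the first $m-1$ inequalities make the last left side at least $\Psi_0(x)+\sum_j(s_j-q_j(x))$. So this solution is isolated. Along the curve of Definition A.4, with $s=q(x)$, the distance to the solution set is $\asymp|t|$ and the violation is $\asymp t^{D_0}$. Hence no bound with $D<D_0$ holds. ∎

## C Proofs of Section 4

### Proof of Corollary 4.1

The upper bound follows from Theorem 3.1, since $N(3\nu H,3H)\le(2e(\nu+1))^{3H}$.

For the lower bound, let $\mathbf g=-g\mathbf e_2$, put the feet at $\pm\mathbf e_1$, and let $\mathbf c_0=\mathbf c_1=\mathbf e_2$. The standing forces $g\mathbf e_2/2$ are interior to the friction cones and give $a=0$. We measure forces and positions from this equilibrium, and denote deviations by $\delta$.

Let $J=\lfloor H/4\rfloor$. For $y\in\mathbb R^J$, prescribe
$$\delta\mathbf c_{4j-2}=y_j\mathbf e_1,\qquad\delta\mathbf c_{4j-1}=y_j\mathbf e_2\qquad(1\le j\le J),$$
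with all other deviations of position equal to zero. By (2), this determines the deviations $\delta\mathbf F_i$ of the total force, linearly in $y$.

The quadratic part of $a_i$ is $-\Delta t\,\delta\mathbf c_i\times\delta\mathbf F_i$. It equals $(2/\Delta t)y_j^2\mathbf e_3$ for $i=4j-2$, and is zero for all other $i$.

Divide the force between the feet as $\delta\mathbf f_i^\pm=\frac12\delta\mathbf F_i\pm\theta_i\mathbf e_2$. All torques are multiples of $\mathbf e_3$, and $\theta_i$ contributes $2\Delta t\,\theta_i\mathbf e_3$ to $a_i$. We can therefore choose the $\theta_i$ linearly in $y$ so that
$$a_{4j-2}=\frac2{\Delta t}(y_j^2-y_{j+1})\mathbf e_3,\qquad y_{J+1}:=0,$$
and all other $a_i$ vanish. These force deviations form a linear subspace $\mathcal E$ with coordinates $y$.

Define
$$f(x)=M\operatorname{dist}(x,\mathcal E)^2+\sum_j\langle\mathbf e_3,a_{4j-2}(x)\rangle,\qquad\phi(z)=\tfrac12\|z\|^2-\sum_j\langle\mathbf e_3,z_{4j-2}\rangle.$$
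The quadratic part of the sum in $f$ is positive definite on $\mathcal E$, so $f$ is strongly convex for large $M$. The reduced objective is
$$\Psi(x)=M\operatorname{dist}(x,\mathcal E)^2+\tfrac12\|a(x)\|^2.$$
It is nonnegative and vanishes at the equilibrium. Let $y$ now denote the coordinates of the projection of $x$ onto $\mathcal E$. Near the equilibrium,
$$\Psi\asymp\operatorname{dist}(x,\mathcal E)^2+\sum_{j<J}(y_{j+1}-y_j^2)^2+y_1^{2^{J+1}}.$$
Lemma A.5(b) shows that $\Psi$ is $2^{J+1}$-flat there, and Lemma B.1 completes the proof. ∎
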